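# LoRA Is Small-Batch Full Finetuning under Isotropic Gradient Noise: When SignSGD Learning Rates Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Villar and Hayou (2026a) observed that a learning rate tuned for Low-Rank Adaptation (LoRA) can be reused for full finetuning (FFT), and asked for sufficient conditions. We answer this for SignSGD on losses of low effective dimension, when isotropic Gaussian gradient noise dominates each step. The rank $r$ is large, but small compared with the width $n$ and the number of steps.

We first prove an equivalence for smooth, possibly nonconvex losses. LoRA with both factors trained has asymptotically the same output law as an FFT run with an explicit learning rate schedule and a batch size multiplied by a factor between $r/n$ and $2r/n$. We then compute the limiting loss curves for quadratic losses with an isotropic random target and a power-law Hessian spectrum. If the entries of the target update are $o(r^{-1/2})$, the configuration of Chen et al. has the same optimal learning rate as FFT, including the constant. For constant schedules we prove a converse: the limiting curves share an optimum if and only if the spectrum is regularly varying with index below $-1$.

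## 1 Introduction

Full finetuning needs much more memory than LoRA (Hu et al., 2022), which trains only a rank-$r$ correction $\alpha BA$ to each pretrained matrix. It is therefore attractive to search for a learning rate with LoRA and to run FFT once.

Chen et al. (2026a) showed that this often works. Take $B$ random and $A=0$ at initialization (Init[B]), with $\alpha=1$. In most of their experiments the best learning rate then barely depends on $r$ and agrees with that of FFT. Their Maximal-Update Adaptation ($\mu$A) theory shows that the two methods make feature updates of the same order over a fixed number of steps. They present this as a necessary condition and leave sufficient conditions open.

Updates of equal size need not make equal progress, since a LoRA step sees only a small projection of the gradient. The usual argument for transfer across width is that all loss curves converge to one limit, and there is no reason to expect that here. So *why should two methods that learn at different speeds have the same optimal learning rate?*

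We answer this in a noise-dominated regime with a growing number of steps. There, lowering the rank has the same effect as lowering the batch size. It slows the drift toward the target and leaves the random motion of the outputs unchanged. A power-law spectrum has no preferred time scale, so slowing the drift multiplies the whole loss curve by a constant and does not move its minimum.

All our results assume SignSGD, isotropic Gaussian gradient noise, a loss of low effective dimension, and $1\ll r\ll\min(n,T)$, where $T$ is the number of steps. Our contributions are the following.

- We prove that LoRA is asymptotically equivalent to an explicit small-batch FFT run (Theorem 4.3). The result covers nonconvex losses, several adapted layers, and any multiplier and initialization scale. The factors may move far from their initial values.
- For power-law quadratic losses with an isotropic target, we find the optimal learning rate of each configuration (Theorem 4.6, Corollary 4.7). This gives sufficient conditions for exact transfer across ranks and to FFT.
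- For quadratic losses with an isotropic target and a constant schedule, we show that the power law is also necessary for the limiting curves to share an optimum (Theorem 4.8).

## 2 Related Works

**Design choices of LoRA.** Scaling rules based on the size of updates were derived by Kalajdzievski (2023), Hayou et al. (2024a,b), Chen et al. (2026a) and Liao and Yu (2026). Schulman et al. (2025) noted that the growth of a factor acts as an implicit schedule. Zhang et al. (2026) choose $\alpha$ to match the Hessian trace of FFT at initialization and then reuse the FFT learning rate. Their choice is the condition $\alpha s\sqrt r=1$ in our notation. Further experiments on transfer to dense training appear in Chen et al. (2026b) and Cesista et al. (2026). To our knowledge, none of these works proves that the loss-minimizing learning rates agree.

**LoRA as a random projection.** Malladi et al. (2023) used the Johnson–Lindenstrauss lemma to compare the LoRA and FFT kernels at initialization. Hao et al. (2024) view LoRA as random compression of gradients. We use the same idea, and show that the projection property persists while both factors are trained by sign updates.

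**Sign descent under noise.** Our regime is the one in which Malladi et al. (2022) derive square-root batch scaling for adaptive optimizers. Risk curves and scaling laws for SignSGD in linear regression are studied by Xiao et al. (2024), Kim et al. (2026) and Wang et al. (2026). These works do not treat factorized weights.

**Theory of hyperparameter transfer.** Transfer across width (Yang et al., 2021) has been analyzed by Hayou (2025), Ghosh et al. (2025), Sakai and Imaizumi (2026) and Wen et al. (2026). The last is closest to ours. It gives spectral conditions for fast transfer in power-law random feature models trained by (stochastic) gradient descent, and shows that rescaled loss curves collapse. Qiu et al. (2025) also relate curve collapse to power laws. We compare two different algorithms at the same width, and our converse derives the power law from the location of the optimum alone.

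## 3 Setup and Definitions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. Derivatives are measured in operator norm.

### 3.1 LoRA and FFT Dynamics

The weights $W$ consist of $N$ matrices of size $n\times n$, with pretrained value $W^\star$. Matrix operations act layer by layer. The number $N$ is fixed, and constants $C,c>0$ depend only on $N$ unless stated otherwise. Let $G_t$ be a stochastic gradient of the loss $\mathcal L$ at $W_t$.

**Definition 3.1 (SignSGD finetuning).** Let $\eta_t\in(0,\eta]$ for $0\le t<T$, and let $\operatorname{sign}(0)=0$. FFT starts at $W^\star$ and sets $W_{t+1}=W_t-\eta_t\operatorname{sign}(G_t)$. LoRA sets $W_t=W^\star+\alpha B_tA_t$, with $\alpha>0$, $B_t\in\mathbb R^{n\times r}$, $A_t\in\mathbb R^{r\times n}$ and
$$A_{t+1}=A_t-\eta_t\operatorname{sign}(B_t^\top G_t),\qquad B_{t+1}=B_t-\eta_t\operatorname{sign}(G_tA_t^\top).$$

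**Definition 3.2 (Initialization).** One factor starts at zero and the other has i.i.d. $\mathcal N(0,s^2)$ entries. Init[A] has $A_0$ random with $s^2=1/n$. Init[B] has $B_0$ random with $s^2=1/r$.

**Definition 3.3 (Matched FFT run).** Let $a_0,b_0$ be the initial entry variances of $A,B$, and put
$$a_{t+1}=a_t+\eta_t^2\mathbf 1\{b_t>0\},\qquad b_{t+1}=b_t+\eta_t^2\mathbf 1\{a_t>0\}.$$
The FFT run *matched* to a LoRA run with batch size $m$ uses the learning rates and batch sizes
$$\tilde\eta_t=\alpha\eta_t\sqrt{r(a_t+b_t)},\qquad \tilde m_t=\frac{mr}{n}\cdot\frac{(\sqrt{a_t}+\sqrt{b_t})^2}{a_t+b_t}\in\Big[\frac{mr}n,\frac{2mr}n\Big].$$

### 3.2 Outputs and Effective Dimension

**Definition 3.4 (Outputs).** We write
$$\mathcal L(W)=F(y),\qquad y=\Lambda(W-W^\star)/w\in\mathbb R^d.$$
Here $w>0$ is a unit for weight entries, and $\Lambda$ is a linear map with
$$K=\Lambda\Lambda^*=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d),\qquad \operatorname{tr}K\le1.$$
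Our error parameters are
$$h=\big\lfloor\min(r,\,n/r,\,T/r)^{1/3}\big\rfloor,\qquad \varepsilon=\frac1h+\Big(\sum_{i>h}\lambda_i\Big)^{1/2}.$$

*Low effective dimension* means that the sum in $\varepsilon$ is small. We assume nothing about $d$ or about how $\Lambda$ is oriented relative to rows, columns and layers.

**Definition 3.5 (Normalized learning rates).** For LoRA, put
$$p=\frac{\alpha s\eta\sqrt{rT}}{w},\qquad q=\frac{\alpha\sqrt r\,T\eta^2}{w}=\chi p^2,\qquad \chi=\frac{w}{\alpha s^2\sqrt r}.$$
For FFT, put $p=\eta\sqrt T/w$ and $q=0$.

The ratio $q/p=\eta\sqrt T/s$ compares the distance that a factor diffuses with its initial scale.

## 4 Equivalence and Learning Rate Transfer

We use two assumptions. All proofs are in Appendix A.

**Assumption 4.1 (Loss).** Either $F$ is *smooth*, meaning $C^4$ with derivatives of orders one to four bounded by $1$, or $F(y)=\frac12|y-y^\dagger|^2$ is *quadratic*.

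**Assumption 4.2 (Isotropic gradient noise).** At batch size $m$, which may be any positive real,
$$G_t=\nabla\mathcal L(W_t)+\sigma m^{-1/2}\,\Xi_t,$$
where $\Xi_t$ has fresh i.i.d. $\mathcal N(0,1)$ entries.

The signal-to-noise ratio of a whole run is measured by the *clocks*
$$\tau=\frac{\sqrt{2mT/\pi}}{\sigma w}\ \text{ for FFT},\qquad \tau_r=\tau\sqrt{r/n}\ \text{ for LoRA}.$$

### 4.1 LoRA as Small-Batch FFT

**Theorem 4.3 (Equivalence).** *Suppose Assumptions 4.1 and 4.2 hold and $h\ge\log(nT)$. Let $U\ge\max(1,p,q,\tau_r)$. Let $y_T$ and $\tilde y_T$ be the final outputs of a LoRA run and of its matched FFT run. If $\psi:\mathbb R^d\to\mathbb R$ and its first three derivatives are bounded by $1$, then*
$$|\mathbb E\psi(y_T)-\mathbb E\psi(\tilde y_T)|\le\begin{cases}Ce^{CU^2}\varepsilon&\text{if $F$ is smooth},\\ C(U^3+|y^\dagger|)\,\varepsilon^{1/3}&\text{if $F$ is quadratic}.\end{cases}\tag{1}$$

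For Init[B] with $\alpha=1$ and small $\chi=w\sqrt r$, only the batch size changes.

**Corollary 4.4 (Init[B] with $\alpha=1$).** *Suppose Assumption 4.2 holds, $F$ is smooth with $|F|\le1$, and $h\ge\log(nT)$. Let $U\ge\max(1,\tau_r)$. Run Init[B] LoRA with $\alpha=1$ at batch size $m$, and FFT at batch size $mr/n$, with the same learning rates $\eta_t\le Uw/\sqrt T$. Their expected final losses differ by at most $Ce^{CU^2}(\varepsilon+w\sqrt r)$.*

**Interpretation of Corollary 4.4.** The bound is uniform over learning rates and schedules in the stated range. A choice that is optimal for LoRA in this range is therefore optimal for FFT at batch size $mr/n$, up to twice the bound in loss. Transfer at *equal* batch size reduces to a question about FFT alone: does its optimal learning rate depend on the batch size when the number of steps is fixed?

### 4.2 Optimal Learning Rates under a Power Law

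**Definition 4.5 (Isotropic task).** Fix a nonzero sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum at most $1$, and let $K$ contain its first $d\ge n$ terms. An *isotropic task* has
$$\mathcal L(W)=\frac{|\Lambda(W-W^\dagger)|^2}{2w^2},$$
where $W^\dagger-W^\star$ has i.i.d. $\mathcal N(0,w^2)$ entries, independent of the initialization and the noise. The spectrum is a *power law with exponent $\kappa$* if it is regularly varying with index $-\kappa$, that is, $\lambda_{\lfloor xi\rfloor}/\lambda_i\to x^{-\kappa}$ for every $x>0$.

We take $\eta_t=\eta\,\varphi((t+1)/T)$, where $\varphi$ is continuous on $[0,1]$, positive on $(0,1]$, and has maximum $1$. This includes the warmup and cosine schedule of Chen et al. (2026a). For $\kappa>1$ put $\beta=1-1/\kappa$, and define
$$f(u)=\sum_{i\ge1}\lambda_ie^{-2\lambda_iu},\qquad Q(z)=\int_0^z\varphi^2,\qquad D(z)=\int_z^1\varphi\cdot\Big(\sqrt{p^2+q^2Q}+q\sqrt Q\Big),$$
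$$\Phi(p,q)=D(0)^{-\beta}+\int_0^1\varphi(z)^2\big(p^2+2q^2Q(z)\big)D(z)^{-\beta}\,dz .$$
LoRA and FFT now use the same batch size and the same number of steps. We consider sequences of problems with
$$h\ge\log(nT),\qquad\tau_r\to\infty,\qquad\tau_r\le\varepsilon^{-1/14},\qquad\tau\le T^{1/28}.\tag{2}$$
The exponents are not optimized. For a power law, (2) holds for large $n$ if $r$ is any power of $n$ with exponent in $(0,1)$, $\tau_r$ is a small enough power of $n$, and $T$ is a large enough power of $n$.

**Theorem 4.6 (Loss curves).** *Consider an isotropic task with a power law of exponent $\kappa>1$, under Assumption 4.2 and (2). If the normalized learning rates of a run converge to a finite limit $(p_0,q_0)\ne(0,0)$, then, in probability,*
$$\frac{\mathcal L(W_T)}{f(\tau_r)}\to\tfrac12\Phi(p_0,q_0)\ \text{ for LoRA},\qquad \frac{\mathcal L(W_T)}{f(\tau)}\to\tfrac12\Phi(p_0,0)\ \text{ for FFT}.$$

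We call a learning rate *optimal* if it minimizes the limiting curve.

**Corollary 4.7 (Optimal learning rates).** *In the setting of Theorem 4.6, $\Phi(\cdot,0)$ and $\Phi(0,\cdot)$ have unique minimizers $p_*$ and $q_*$, which depend only on $\kappa$ and $\varphi$. The optimal rates are*
$$\eta^*_{\rm FFT}=\frac{p_*w}{\sqrt T},\qquad \eta^*_{\rm LoRA}=\begin{cases}\eta^*_{\rm FFT}/(\alpha s\sqrt r)&\text{if }\chi\to0,\\[2pt] \big(q_*w/(\alpha\sqrt r\,T)\big)^{1/2}&\text{if }\chi\to\infty.\end{cases}$$
*If $\chi\to\chi_0\in(0,\infty)$, the optimal values of $p$ are the minimizers of $\Phi(p,\chi_0p^2)$.*

*In particular, for Init[B] with $\alpha=1$ and $w\sqrt r\to0$,*
$$\eta^*_{\rm LoRA}=\eta^*_{\rm FFT}.$$
*In this case, fix any finite grid of multiples of $w/\sqrt T$ on which $\Phi(\cdot,0)$ has no ties. Sweeps of LoRA and FFT with one run per grid point select the same point with probability tending to one.*

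The condition $w\sqrt r\to0$ holds whenever $w=O(n^{-1/2})$, the usual scale of pretrained entries. Table 1 takes $w=1/n$, which gives FFT the width scaling that it has in $\mu$A.

**Table 1.** Optimal learning rates from Corollary 4.7 with $w=1/n$, next to the fixed-horizon $\mu$A orders.

| Configuration | $\chi$ | $\sqrt T\,\eta^*$ | $\mu$A |
|---|---|---|---|
| FFT | n/a | $p_*n^{-1}$ | $n^{-1}$ |
| Init[B], $\alpha=1$ | $\sqrt r/n$ | $p_*n^{-1}$ | $n^{-1}$ |
| Init[A], $\alpha=1$ | $r^{-1/2}$ | $p_*(nr)^{-1/2}$ | $(nr)^{-1/2}$ |
| Init[A], $\alpha=r^{-1/2}$ | $1$ | $\Theta(n^{-1/2})$ | $n^{-1/2}r^{-1/4}$ |
| Init[A], $\alpha=r^{-1}$ | $r^{1/2}$ | $\sqrt{q_*}\,n^{-1/2}r^{1/4}$ | $n^{-1/2}$ |

**Interpretation of Corollary 4.7.**

*Transfer without equal losses.* The tuned LoRA loss exceeds the tuned FFT loss by a factor of order $f(\tau_r)/f(\tau)=(n/r)^{\beta/2+o(1)}$, which diverges. For Init[B] with $\alpha=1$ the minimizers still agree, because the curves become proportional.

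*Moving factors change the rank exponent.* When $\chi\to\infty$, the factors diffuse far beyond their initial scale. The optimal rate then no longer depends on $s$.

*Moving factors narrow the valley.* Divided by their minima, $\Phi(p,0)$ and $\Phi(0,q)$ are the same function of $p/p_*$ and $q/q_*$. Since $p\propto\eta$ and $q\propto\eta^2$, the range of near-optimal $\log\eta$ is half as wide when $\chi\to\infty$ as when $\chi\to0$.

### 4.3 The Power Law Is Necessary

Now let the spectrum be arbitrary, take $\varphi\equiv1$, and define
$$\mathcal R(\tau,p)=\frac12\Big(f(\tau p)+p^2\int_0^1f(\tau pz)\,dz\Big).$$

**Theorem 4.8 (Characterization of transfer).** *Consider an isotropic task with a constant schedule, under Assumption 4.2.*

*(a) Let $n,T\to\infty$ with $p$ fixed. For FFT with $\tau$ fixed, the final loss converges in law to a variable with mean $\mathcal R(\tau,p)$. For LoRA with $\tau_r$ fixed, $\chi\to0$ and $h\ge\log(nT)$, the same holds with mean $\mathcal R(\tau_r,p)$.*

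*(b) Let $p(\tau)$ be any minimizer of $\mathcal R(\tau,\cdot)$ on $(0,\infty)$. The following are equivalent.*

1. *The optimum transfers between clocks: $p(\tau)/p(\tau')\to1$ as $\tau,\tau'\to\infty$.*
2. *Some fixed $p_0>0$ satisfies $\mathcal R(\tau,p_0)/\min_p\mathcal R(\tau,p)\to1$ as $\tau\to\infty$.*
3. *The spectrum is a power law with some exponent $\kappa>1$.*

*When these hold,*
$$p(\tau)\to p_0=\sqrt{\frac{\kappa-1}{\kappa(\kappa+1)}}.$$

For Init[B] with $\alpha=1$, changing the rank or passing to FFT changes only the clock in $\mathcal R$. Part (b) therefore characterizes transfer for the limiting curves. Transfer fails for finite and for exponentially decaying spectra, although the output updates of LoRA and FFT still have the same size.

## 5 Comparison with Reported Experiments

We ran no experiments. Those of Chen et al. (2026a) use AdamW at sizes outside (2), so only a qualitative comparison is possible.

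For Init[B] with $\alpha=1$ they report agreement with FFT, and for Init[A] with $\alpha=1$ an optimum proportional to $r^{-1/2}$. Both match Table 1. For Init[A] with $\alpha=1/r$ they report a narrow usable range and somewhat smaller optima at smaller ranks, the latter attributed to finite size. Corollary 4.7 gives effects in both of these directions at leading order. However, $r^{1/4}$ varies by a factor of four over their ranks, while they typically see at most a factor of two.

## 6 Conclusion and Limitations

For SignSGD under dominant isotropic noise, on losses of low effective dimension, LoRA behaves as FFT with a smaller batch and a modified schedule. On isotropic quadratic tasks this gives exact learning rate transfer under a power-law spectrum, with a converse for constant schedules.

The main restriction is isotropy. Minibatch noise is often aligned with curvature, and our theorems do not cover that case. The loss must depend mostly on a fixed set of directions whose number is small relative to the rank, which excludes tasks limited by adapter capacity. Our explicit optima require a quadratic loss and an isotropic target. They are optima of limiting curves, so they control finite runs on fixed ranges of normalized learning rates. Momentum and Adam's running averages are not treated.

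## Appendix A Theoretical Proofs and Derivations

**Purpose and scope.** We first show that factors driven by noise alone remain good random projections (A.2), and compute the moments of one step (A.3). A change of measure restores the gradient, and Lindeberg's replacement method compares both algorithms with one Gaussian chain (A.4). Sections A.5 and A.6 analyze that chain.

### A.1 Preliminaries and Notation

Dividing $W$, $\alpha$ and the FFT rates by $w$, and multiplying $\sigma$ by $w$, leaves all outputs unchanged. We therefore set $w=1$. Put $c_*=\sqrt{2/\pi}$ and $\nu=\sigma/\sqrt m$.

To an FFT run with rates $\tilde\eta_t$ and batch sizes $\tilde m_t$ we attach the coefficients $\rho_t=\tilde\eta_t$ and $\gamma_t=c_*\rho_t\sqrt{\tilde m_t}/\sigma$. Its *Gaussian chain* is
$$Y_0=0,\qquad Y_{t+1}=Y_t-\gamma_tK\nabla F(Y_t)+\rho_tK^{1/2}Z_t,\qquad Z_t\overset{\rm iid}\sim\mathcal N(0,I_d).$$
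For the run matched to LoRA,
$$\rho_t=\alpha\eta_t\sqrt{r(a_t+b_t)},\qquad\gamma_t=\frac{c_*\alpha\eta_tr(\sqrt{a_t}+\sqrt{b_t})}{\nu\sqrt n}.\tag{3}$$
Since $T\rho_t^2\le p^2+2q^2$ and $\tilde m_t\le2mr/n$,
$$\rho_t\le 2U/\sqrt T,\qquad\gamma_t/\rho_t\le2U/\sqrt T.\tag{4}$$
We also have $\alpha\eta_t^2\sqrt r\le U/T$ and $r\ge h^3$. Each of $\sqrt{r/n}$, $hr/n$ and $\sqrt{r/T}$ is at most $\varepsilon$. Since $|\psi|\le1$, in proving (1) we may assume that $\varepsilon$ is smaller than any fixed constant, and hence that $h$ is large.

Call $X$ *$v$-subgaussian* if $\mathbb Ee^{xX}\le e^{x^2v^2/2}$ for all real $x$. We use three known facts.

- **(F1)** If $Z\sim\mathcal N(\mu,\Sigma)$ with $I/3\preceq\Sigma\preceq2I$, then $\langle v,\operatorname{sign}Z-\mathbb E\operatorname{sign}Z\rangle$ is $C|v|$-subgaussian (Barber and Kolar, 2018, Lemma 4.5). Also $|\mathbb E\operatorname{sign}Z|\le C|\mu|$, by a coordinatewise bound.
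- **(F2)** Standard jointly Gaussian $Z,Z'$ with correlation $x$ satisfy $\mathbb E[Z'\operatorname{sign}Z]=c_*x$ and $\mathbb E[\operatorname{sign}Z\operatorname{sign}Z']=\frac2\pi\arcsin x=\sum_{k\text{ odd}}c_kx^k$, where $c_k>0$ and $\sum c_k=1$.
- **(F3)** For independent uniform signs $o_j$ and vectors $v_j$ in a Hilbert space, $\mathbb P(|\sum o_jv_j|^2>x\sum|v_j|^2)\le2e^{-x/2}$ (Pinelis, 1994).

Entrywise powers are written $X^{\circ k}$, and satisfy $\|X^{\circ k}\|\le\|X\|^k$.

### A.2 Regularity of the Factors

Fix a layer, and write its contribution to $\Lambda$ as $X\mapsto(\langle M_i,X\rangle)_{i\le d}$. Then $\sum_i|M_i|^2\le1$ and $\sum_{i>h}|M_i|^2\le\varepsilon^2$. Define
$$K^0_{ij}=\langle M_i,M_j\rangle,\qquad K^B_{ij}=\frac{\langle B_t^\top M_i,B_t^\top M_j\rangle}{rb_t},\qquad K^A_{ij}=\frac{\langle M_iA_t^\top,M_jA_t^\top\rangle}{ra_t}.$$
The matrices $K^0$ of the layers sum to $K$. At $t=0$ one factor vanishes and the other does not move. The corresponding terms are omitted throughout.

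Let $C_0$ be a large constant and put $\delta=C_0\sqrt{r/n}$. We may assume $\delta\le1/20$ and $C_0\varepsilon\le1$. The state at time $t$ is *regular* if the following hold in every layer.

- **(R1)** $B_t^\top B_t=nb_t(I+E)$ with $\|E\|\le6\delta$ and $\max_l|E_{ll}|\le\delta$, and likewise for $A_tA_t^\top$ and $a_t$.
- **(R2)** Rows of $B_t$ have squared norm at most $2rb_t$, and columns of $A_t$ at most $2ra_t$.
- **(R3)** $\|K^B-K^0\|_1\le C_0\varepsilon$ and $\|K^A-K^0\|_1\le C_0\varepsilon$.
- **(R4)** $\sum_i|B_t^\top M_iA_t^\top|^2\le C_0hr^2a_tb_t$.

Let $\mathbb P_0$ be the law of the LoRA run driven by $G_t=\nu\Xi_t$.

**Lemma A.1.** *Under $\mathbb P_0$, all states up to time $T$ are regular with probability at least $1-e^{-h}$.*

*Proof.* We argue for $B$ in one layer. The argument for $A$ is its transpose. All union bounds use $nT\le e^h$.

*Condition (R1).* Let $\theta$ be the first time at which (R1) fails for either factor. For $j<\theta$, the rows of $S'_j=\operatorname{sign}(\Xi_jA_j^\top)$ are, given the past, independent signs of $\mathcal N(0,\Gamma)$ vectors. Here $\Gamma$ is $A_jA_j^\top$ normalized to have unit diagonal. By (R1), $\|\Gamma-I\|\le7\delta/(1-\delta)$, so (F1) applies. By (F2), the covariance $\Sigma_j$ of a row has unit diagonal and satisfies
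$$\|\Sigma_j-I\|=\Big\|\sum_kc_k(\Gamma-I)^{\circ k}\Big\|\le\frac2\pi\arcsin\frac{7\delta}{1-\delta}\le5\delta.\tag{5}$$
The last inequality holds at $\delta=1/20$, and for smaller $\delta$ by convexity.

Write $B_t^\top B_t/n-b_tI=H_t+\sum_{j<t}\eta_j^2(\Sigma_j-I)$. For a unit vector $v$,
$$v^\top H_tv=\Big(\frac{|B_0v|^2}n-b_0\Big)-\frac2n\sum_{j<t}\eta_j\langle B_jv,S'_jv\rangle+\frac1n\sum_{j<t}\sum_{i\le n}\eta_j^2\big((S'_jv)_i^2-v^\top\Sigma_jv\big).$$
Stop both sums at $\theta$. The first term is a centered, scaled chi-square variable. The second is $Cb_t/\sqrt n$-subgaussian, because $|B_jv|^2\le2nb_t$ and $\sum\eta_j^2\le b_t$. The third is a martingale of subexponential terms, whose weights are at most $b_t/n$ and have squares summing to at most $b_t^2/n$. Bernstein's inequality gives
$$\mathbb P_0\big(t\le\theta,\ |v^\top H_tv|>\delta b_t/2\big)\le6e^{-cn\delta^2}=6e^{-cC_0^2r}.$$
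Take a union over $t$ and over a $1/4$-net of at most $9^r$ unit vectors. For large $C_0$, outside probability $e^{-2h}$, both factors satisfy the resulting bound $\|H_t\|\le\delta b_t$ (or its analogue with $a_t$) for all $t\le\min(\theta,T)$. With (5), this gives (R1) at time $\min(\theta,T)$. Hence $\theta>T$.

*Conditions (R2) and (R3).* We claim that for any fixed matrix $X$ with $n$ rows and $|X|=1$, and any $\zeta\in(0,1]$,
$$\mathbb P_0\Big(\theta>T,\ \big||B_t^\top X|^2-rb_t\big|>\zeta rb_t\Big)\le4e^{-cr\zeta^2}.\tag{6}$$
Reveal the rows of each $\Xi_j$ one at a time, for $j<\min(t,\theta)$. Starting from $P=B_0^\top X$, each row adds $-\eta_j\,\omega x_i^\top$ to $P$, where $\omega\in\{\pm1\}^r$ and $x_i$ are the $i$th rows of $S'_j$ and $X$. This increment has squared norm exactly $\eta_j^2r|x_i|^2$.

Subtract $rb_0$ and these accumulated squared norms from $|P|^2$. The result is a martingale with increments $-2\eta_j\langle\omega,Px_i\rangle$, which are conditionally $C\eta_j|P||x_i|$-subgaussian. Stop it when its absolute value exceeds $\zeta rb_t$. Until then $|P|^2\le2rb_t$, so the stopped sum of increments is $C\sqrt r\,b_t$-subgaussian. The initial value $|B_0^\top X|^2-rb_0$ is a centered weighted chi-square variable. Each of these two exceeds $\zeta rb_t/2$ in absolute value with probability at most $2e^{-cr\zeta^2}$. This proves (6).

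Taking $\zeta=1$ and $X$ a coordinate vector gives (R2). Taking $\zeta=1$ and $X$ proportional to the concatenation of the $M_i$ with $i>h$ gives $\sum_{i>h}K^B_{ii}\le2\varepsilon^2$.

Next take $\zeta=C_1/h$ for a large constant $C_1$, so that $r\zeta^2\ge C_1^2h$. Let $X$ range over a $1/4$-net of at most $9^h$ points in the unit sphere of $\operatorname{span}(M_i:i\le h)$. It follows that the leading $h\times h$ block of $K^B$ lies between $1-2\zeta$ and $1+2\zeta$ times that of $K^0$. An off-diagonal block of a positive semidefinite matrix has trace norm at most the geometric mean of the traces of the two diagonal blocks. So $K^B$ and $K^0$ are within $C\varepsilon$ of their leading blocks in trace norm, and (R3) follows. These events fail with total probability at most $e^{-2h}$.

*Condition (R4).* Let $O$ be a diagonal sign matrix. Replacing $(A_0,\Xi_j)$ by $(A_0O,\Xi_jO)$ preserves their law and turns $(A_t,B_t)$ into $(A_tO,B_t)$. We may therefore insert an independent uniform $O$.

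The event that (R2) holds and $\operatorname{tr}K^B\le2$ does not depend on $O$. On this event,
$$(B_t^\top M_iOA_t^\top)_{i\le d}=\sum_jO_{jj}v_j,\qquad v_j=\big(B_t^\top M_ie_j(A_te_j)^\top\big)_{i\le d},\qquad\sum_j|v_j|^2\le4r^2a_tb_t.$$
Apply (F3) with $x=C_0h/4$ and take a union over $t$. Summing all failure probabilities over the $N$ layers proves the lemma. ∎

### A.3 Scaling of Per-Step Update Terms

Fix a regular state $(A,B)$ at time $t$, and write $a=a_t$, $b=b_t$. For standard Gaussian $\Xi$, put $S=\operatorname{sign}(B^\top\Xi)$ and $S'=\operatorname{sign}(\Xi A^\top)$. Under $\mathbb P_0$ the output increment is $\xi=\xi_1+\xi_2$, where
$$\xi_1=-\alpha\eta_t\Lambda(BS+S'A),\qquad\xi_2=\alpha\eta_t^2\Lambda(S'S).$$
Let $\Pi$ be the orthogonal projection onto the matrices of the form $BX+X'A$. Then $\xi$ depends only on $\Pi\Xi$. For $g\in\mathbb R^d$, put $G=\Lambda^*g$ and $u=\Pi G/\nu$.

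**Lemma A.2.** *At a regular state,*
$$\|\xi\|_{L^6}\le\frac{CU}{\sqrt T},\qquad|u|\le\frac{CU|g|}{\sqrt T},\qquad|\mathbb E\xi|\le\frac{CU\varepsilon}T,$$
$$\|\mathbb E\xi\xi^\top-\rho_t^2K\|_1\le\frac{CU^2\varepsilon}T,\qquad\big|\mathbb E[\xi\langle u,\Xi\rangle]+\gamma_tKg\big|\le\frac{CU^2\varepsilon|g|}T.$$

*Proof.* The contributions of different layers to $\xi_1$ are independent and centered, so their covariances add. The other estimates combine by the triangle inequality. We therefore treat one layer.

Let $\hat B$ be $B$ with unit columns and $\hat A$ be $A$ with unit rows. By (R1) and (R2), $\hat A^{\circ2}$ has row sums $1$ and column sums at most $3r/n$. The transposed statement holds for $\hat B$. The Schur test gives
$$\|\hat A^{\circ k}\|,\ \|\hat B^{\circ k}\|\le\sqrt{3r/n}\qquad(k\ge3).\tag{7}$$
The correlation of $(B^\top\Xi)_{lj}$ and $(\Xi A^\top)_{il'}$ is $\hat B_{il}\hat A_{l'j}$.

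*Size of $\xi_2$.* The quantity $\langle M_i,S'S\rangle$ is a sum of $r$ terms $\operatorname{sign}(Z')^\top M_i\operatorname{sign}(Z)$. Here $Z=\Xi^\top\hat b$ and $Z'=\Xi\hat a$, for a column $\hat b$ of $\hat B$ and the corresponding row $\hat a$ of $\hat A$. Given $Z'$,
$$Z\sim\mathcal N(\omega\hat a,\ I-\hat a\hat a^\top),\qquad\omega=\langle\hat b,Z'\rangle.$$
Since $\hat a_j^2\le3r/n\le1/6$, the coordinates split into two sets that each carry at most $2/3$ of $|\hat a|^2$. On each set (F1) applies. With $v=M_i^\top\operatorname{sign}Z'$, the conditional $L^6$ norm of the term is thus at most $C(1+|\omega|)|v|$.

The variable $\omega$ is standard Gaussian. The entries of $\operatorname{sign}Z'$ are independent uniform signs, so $\|v\|_{L^{12}}\le C|M_i|$. Hölder's and Minkowski's inequalities give
$$\|\xi_2\|_{L^6}\le C\alpha\eta_t^2r\le CU\sqrt r/T\le CU\varepsilon/\sqrt T.\tag{8}$$

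*Mean.* By symmetry $\mathbb E\xi_1=0$. By (F2), $\mathbb ES'S=\sum_kc_k\hat B^{\circ k}\hat A^{\circ k}$. For $k=1$ we have $|\langle M_i,\hat B\hat A\rangle|\le\sqrt r\,|\hat B^\top M_i|$, and $\sum_i|\hat B^\top M_i|^2\le Cr/n$ by (R1) and (R3). For $k\ge3$, (7) gives $|\hat B^{\circ k}\hat A^{\circ k}|\le\sqrt{3r/n}\,\sqrt r$. Hence
$$|\mathbb E\xi_2|\le C\alpha\eta_t^2\sqrt r\sqrt{r/n}\le CU\varepsilon/T.$$

*Size and covariance of $\xi_1$.* The columns of $S$ are independent, so $\langle B^\top M_i,S\rangle$ is $C|B^\top M_i|$-subgaussian by (F1). The same applies to the rows of $S'$. Thus $\|\xi_1\|_{L^6}\le C\rho_t$.

By (5), the covariances of $\Lambda(BS)$ and $\Lambda(S'A)$ lie within factors $1\pm5\delta$ of $rbK^B$ and $raK^A$, in the semidefinite order. By (F2), their cross-covariance has entries
$$\sum_kc_k\big\langle B^\top M_i(\hat A^{\circ k})^\top,\ (\hat B^{\circ k})^\top M_jA^\top\big\rangle .$$
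A matrix with entries $\langle P_i,P'_j\rangle$ has trace norm at most $(\sum|P_i|^2\sum|P'_j|^2)^{1/2}$. Use (R4) for $k=1$, and (7) with (R3) for $k\ge3$. The cross-covariance then has trace norm at most $Cr\sqrt{ab}\cdot hr/n$. Together with (R3), this gives
$$\|\mathbb E\xi_1\xi_1^\top-\rho_t^2K^0\|_1\le C\varepsilon\rho_t^2.$$
Adding $\xi_2$ changes the second moment by at most $CU^2\varepsilon/T$ in trace norm, by (8).

*Response to the gradient.* The variable $\langle G-\Pi G,\Xi\rangle$ is centered and independent of $\xi$. So (F2) gives
$$\mathbb E[\xi_1\langle u,\Xi\rangle]=-\frac{c_*\alpha\eta_t}{\nu}\,\Lambda\big(B\hat B^\top G+G\hat A^\top A\big).$$
By (R1), the symmetric map $g\mapsto\Lambda(B\hat B^\top\Lambda^*g)$ lies within factors $1\pm\delta$ of $r\sqrt{b/n}\,K^B$, and likewise for $A$. By (R3) and (3), the display equals $-\gamma_tK^0g$ up to an error $C\varepsilon\gamma_t|g|$. Finally,
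$$|\Pi G|^2\le\frac{2|B^\top G|^2}{nb}+\frac{2|GA^\top|^2}{na}\le\frac{Cr}n|g|^2.$$
Hence $|u|\le C\tau_r|g|/\sqrt T$. The contribution of $\xi_2$ to the response is at most $\|\xi_2\|_{L^2}|u|$, which (8) bounds as required. ∎

For an FFT run satisfying (4), take $\xi=-\rho_t\Lambda\operatorname{sign}\Xi$ and $u=\sqrt{\tilde m_t}\,G/\sigma$. The first two bounds of Lemma A.2 then hold at every state, and the three error terms are exactly zero.

### A.4 Proof of the Equivalence

**Lemma A.3.** *Under the hypotheses of Theorem 4.3, $|\mathbb E\psi(y_T)-\mathbb E\psi(Y_T)|$ satisfies the bound (1), where $Y$ has the coefficients (3). For any FFT run satisfying (4) with $U\ge1$ and its Gaussian chain, the same bound holds with $\varepsilon$ replaced by $T^{-1/2}$.*

*Proof.* We treat LoRA. For FFT the proof is identical, with every state declared regular.

Put $R=1$ in the smooth case and $R=\varepsilon^{-1/3}$ in the quadratic case. In the smooth case the claim is trivial unless $U\le\sqrt T$. In the quadratic case it is trivial unless $U^3\varepsilon^{1/3}$ is below a small constant. Since $\varepsilon\ge T^{-1/2}$, in both cases we may assume $UR\le\sqrt T$.

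*One step.* Consider a regular state with output $y$, and suppose $g=\nabla F(y)$ has $|g|\le R$. The true increment is $\xi$ evaluated at $\Xi+u$. Its law is therefore that of $\xi$ weighted by
$$\mathcal E=\exp\big(\langle u,\Xi\rangle-|u|^2/2\big).$$
As $|u|\le C$, the $L^2$ norms of $\mathcal E$, $\mathcal E-1$ and $\mathcal E-1-\langle u,\Xi\rangle$ are at most $C$, $C|u|$ and $C|u|^2$.

Let $V$ have its first three derivatives bounded by $1$. Taylor's formula gives
$$\mathbb E\big[(V(y+\xi)-V(y))\mathcal E\big]=\big\langle\nabla V,\ \mathbb E\xi+\mathbb E[\xi\langle u,\Xi\rangle]\big\rangle+\tfrac12\operatorname{tr}\big(\nabla^2V\,\mathbb E\xi\xi^\top\big)+\mathrm{rem},$$
$$|\mathrm{rem}|\le C\big(\|\xi\|_{L^6}|u|^2+\|\xi\|_{L^6}^2|u|+\|\xi\|_{L^6}^3\big)\le CU^3R^2T^{-3/2}.$$
By Lemma A.2,
$$\mathbb E[V(y_{t+1})\mid\text{past}]-V(y)=-\gamma_t\langle\nabla V,Kg\rangle+\tfrac12\rho_t^2\operatorname{tr}(K\nabla^2V)+O\Big(\frac{U^3R^2\varepsilon}T\Big).\tag{9}$$
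A step of the Gaussian chain from $y$ also satisfies (9), by Taylor's formula and (4).

*Telescoping.* Let $V_t(y)=\mathbb E[\psi(Y_T)\mid Y_t=y]$. In the smooth case, the map $y\mapsto y-\gamma_tK\nabla F(y)$ has first derivative at most $1+\gamma_t$, and second and third derivatives at most $\gamma_t$. By the chain rule, the first three derivatives of $V_t$ are at most $L=\exp(7\sum_t\gamma_t)\le e^{CU^2}$. In the quadratic case this map is an affine contraction, and we can take $L=1$.

Let $\theta$ now be the first $t<T$ at which the state is irregular or $|\nabla F(y_t)|>R$, with $\theta=T$ if there is none. Apply (9) to $V_{t+1}/L$ for both processes and sum over $t<\theta$. This bounds $|\mathbb EV_\theta(y_\theta)-V_0(0)|$, and gives
$$|\mathbb E\psi(y_T)-\mathbb E\psi(Y_T)|\le CLU^3R^2\varepsilon+2\,\mathbb P(\theta<T).\tag{10}$$

*Stopping probability.* The law of the run stopped at $\theta$ is $\mathbb P_0$ weighted by $\prod_{t<\theta}\mathcal E_t$. Each factor has conditional second moment $e^{|u_t|^2}\le e^{CU^2R^2/T}$. By Cauchy–Schwarz and Lemma A.1,
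$$\mathbb P(\text{the state at time }\theta\text{ is irregular})\le\exp(CU^2R^2-h/2).\tag{11}$$
In the smooth case $|\nabla F|\le R$ everywhere, so (10) and (11) finish the proof.

In the quadratic case, smallness of $U^3\varepsilon^{1/3}$ gives $CU^2R^2\le1/(4\varepsilon)\le h/4$. So (11) is at most $e^{-h/4}\le4\varepsilon$. Now apply (9) to $V(y)=(1+|y-y^\dagger|^2)^{1/2}$, whose first three derivatives are bounded by an absolute constant. Its drift term is nonpositive, and therefore
$$R\,\mathbb P(|\nabla F(y_\theta)|>R)\le\mathbb EV(y_\theta)\le1+|y^\dagger|+CU^2+CU^3R^2\varepsilon.$$
Substituting $R=\varepsilon^{-1/3}$ here and in (10) finishes the proof. ∎

*Proof of Theorem 4.3.* The two runs have the same Gaussian chain, and $T^{-1/2}\le\varepsilon$. Apply Lemma A.3 to each. ∎

*Proof of Corollary 4.4.* In the original units, $\chi=w\sqrt r$ and $p=\eta\sqrt T/w\le U$. The claim is trivial if $\chi U>1$. Otherwise $q=\chi p^2\le U$.

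We have $rb_0=1$, and both $ra_t$ and $r(b_t-b_0)$ are at most $rT\eta^2=\chi^2p^2$. So $\rho_t^2$ and $\gamma_t$ in (3) differ by $O(U^3\chi/T)$ from the coefficients of FFT with rates $\eta_t$ and batch size $mr/n$. Thus LoRA satisfies (9) with the latter coefficients and with $\varepsilon+\chi$ in place of $\varepsilon$. The rest of the proof of Lemma A.3 applies with $\psi=F$. ∎

### A.5 Loss Curves and Optimal Learning Rates

Constants may now depend on the spectrum, the schedule and $(p_0,q_0)$. We use the following form of Karamata's theorems (Bingham et al., 1987, §§1.5–1.7).

**(F4)** For $\kappa>1$ and $\beta=1-1/\kappa$, the spectrum is regularly varying with index $-\kappa$ if and only if $f$ is regularly varying at infinity with index $-\beta$. In that case:

- $f(xu)/f(u)\to x^{-\beta}$, locally uniformly in $x>0$;
- $\int_0^uf\sim uf(u)/(1-\beta)$;
- $f(u)=u^{-\beta+o(1)}$ and $\sum_{i>k}\lambda_i=k^{1-\kappa+o(1)}$.

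The equivalence passes through the counting function $\#\{i:\lambda_i>x\}$ and the truncated sum $\sum_{\lambda_i\le x}\lambda_i$. These have indices $-1/\kappa$ and $\beta$ at zero, and $f(u)$ is the Laplace–Stieltjes transform of the latter at $2u$.

*Proof of Theorem 4.6.* We treat LoRA. For FFT, replace $\tau_r$ by $\tau$, $\varepsilon$ by $T^{-1/2}$, and $q$ by $0$. For large $n$ we may take $U=\tau_r$.

Since $y^\dagger\sim\mathcal N(0,K)$, the coordinates of $Y_T-y^\dagger$ are independent centered Gaussians with variances
$$v_i=\lambda_i\Big(\prod_{j=0}^{T-1}(1-\gamma_j\lambda_i)^2+\sum_{t=0}^{T-1}\rho_t^2\prod_{j=t+1}^{T-1}(1-\gamma_j\lambda_i)^2\Big).\tag{12}$$

*Mean.* By (3), uniformly in $t$ and with $z=(t+1)/T$,
$$T\rho_t^2=\varphi(z)^2\big(p_0^2+2q_0^2Q(z)\big)+o(1),$$
$$T\gamma_t/\tau_r=\varphi(z)\Big(\sqrt{p_0^2+q_0^2Q(z)}+q_0\sqrt{Q(z)}\Big)+o(1).$$
Put $D_t=\sum_{j=t}^{T-1}\gamma_j$. Then $D_t/\tau_r=D(t/T)+o(1)$ uniformly, with $D$ evaluated at $(p_0,q_0)$. Since $\varphi$ and $Q$ are bounded below on $[1/2,1]$, we also have $D_t\ge c\tau_r(1-t/T)$.

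Let $\bar\gamma=\max_t\gamma_t$, which tends to $0$. For $0\le x\le\bar\gamma\le1/2$ we have $e^{-(1+\bar\gamma)x}\le1-x\le e^{-x}$. Hence
$$f\big((1+\bar\gamma)D_t\big)-\sum_{i>n}\lambda_i\ \le\ \sum_{i\le d}\lambda_i\prod_{j=t}^{T-1}(1-\gamma_j\lambda_i)^2\ \le\ f(D_t).$$
By (2), $\tau_r\le h\le\sqrt r$, so $\tau\le\sqrt n$. The subtracted tail is $n^{1-\kappa+o(1)}$. It is therefore $o(f(\tau))$, and also $o(f(\tau_r))$.

Fix $\zeta>0$. For $t\le(1-\zeta)T$, (F4) shows that the middle sum is $f(\tau_r)\big(D(t/T)^{-\beta}+o(1)\big)$, uniformly in $t$. For large $n$, the remaining steps contribute to $\sum_iv_i$ at most
$$\frac CT+C\int_0^{2\zeta}f(c\tau_rz)\,dz\le C\zeta^{1-\beta}f(\tau_r).$$
Letting $\zeta\to0$ gives
$$\ell:=\mathbb EF(Y_T)=\tfrac12\sum_iv_i\sim\tfrac12f(\tau_r)\,\Phi(p_0,q_0).$$

*Concentration.* Using $\lambda_ie^{-2\lambda_iD_t}\le\min(1,1/D_t)$ in (12) gives $\max_iv_i\le C\log\tau_r/\tau_r$. This is $o(\ell)$ because $\beta<1$. Thus $\operatorname{Var}F(Y_T)=\frac12\sum v_i^2=o(\ell^2)$, and $F(Y_T)/\ell\to1$ in probability.

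*Return to the algorithm.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $1$, and supported in an arbitrarily small fixed neighborhood of $1$. The function $\vartheta(F(y)/\ell)$ and its first three derivatives are at most $C_\vartheta\ell^{-3/2}\le C_\vartheta\tau_r^{3/2}$. Apply Lemma A.3 given $y^\dagger$, and use $\mathbb E|y^\dagger|\le1$:
$$\big|\mathbb E\vartheta(F(y_T)/\ell)-\mathbb E\vartheta(F(Y_T)/\ell)\big|\le C_\vartheta\,\tau_r^{9/2}\varepsilon^{1/3}.$$
This tends to zero by (2), as does its FFT analogue $\tau^{9/2}T^{-1/6}$. Hence $F(y_T)/\ell\to1$ in probability. ∎

*Proof of Corollary 4.7.* The function $D$ is homogeneous of degree one in $(p,q)$. So each of $\Phi(x,0)$ and $\Phi(0,x)$ has the form $x^{-\beta}(I_0+I_1x^2)$, with its own constants $I_0,I_1\in(0,\infty)$. The unique minimizer is
$$x_*=\sqrt{\frac{\beta I_0}{(2-\beta)I_1}},$$
and the ratio to the minimum value is $(1-\frac\beta2)(x/x_*)^{-\beta}+\frac\beta2(x/x_*)^{2-\beta}$.

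If $\chi\to0$ at fixed $p$, then $q\to0$. If $\chi\to\infty$ at fixed $q$, then $p\to0$. Solving Definition 3.5 for $\eta$ gives the stated rates. If $\chi\to\chi_0$, the limiting curve is $\Phi(p,\chi_0p^2)$. It is continuous and diverges at $0$ and $\infty$, so its minimum is attained.

For Init[B] with $\alpha=1$ we have $\alpha s\sqrt r=1$ and $\chi=w\sqrt r$. The statement about grids follows from Theorem 4.6 and a finite union bound. ∎

### A.6 Proof of the Characterization

*Proof of Theorem 4.8.* (a) With the clock $\tau$ and $p$ fixed, (12) gives $v_i\le C\lambda_i$ and
$$v_i\to\lambda_i\Big(e^{-2\lambda_i\tau p}+p^2\int_0^1e^{-2\lambda_i\tau pz}dz\Big).$$
So $F(Y_T)$ converges in law to a weighted sum of chi-square variables with mean $\mathcal R(\tau,p)$. The same holds for LoRA with $\tau_r$ in place of $\tau$. Here $U$ is bounded and the error in Lemma A.3 tends to zero. Applying that lemma to smooth compactly supported functions of $F$ transfers the limit to the algorithms.

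(b) Put $J(u)=\int_0^uf$, $\bar f(u)=J(u)/u$ and $u=\tau p$. With $\partial=p\,\partial_p$,
$$2\mathcal R=f(u)+p^2\bar f(u),\qquad2\,\partial\mathcal R=uf'(u)+p^2\big(f(u)+\bar f(u)\big).\tag{13}$$
A minimizer exists, because $\mathcal R$ decreases near $p=0$ and diverges as $p\to\infty$.

For $j=0,1,2$ and $x>0$ we have $x^je^{-x}\le C(1-e^{-x})/x$. Summing over the spectrum gives $|u^jf^{(j)}(u)|\le C\bar f(u)$. Consequently, on each compact set of $p>0$ and uniformly in $\tau$,
$$|\partial\mathcal R|+|\partial^2\mathcal R|\le C\mathcal R.\tag{14}$$

*1 implies 2.* By the Cauchy criterion, $\log p(\tau)$ has a finite limit $\log p_0$. By (14), $\mathcal R(\tau,p_0)/\mathcal R(\tau,p(\tau))\to1$.

*2 implies 3.* For fixed small $x$ of either sign, statement 2 and (14) give
$$1-o(1)\le\frac{\mathcal R(\tau,p_0e^x)}{\mathcal R(\tau,p_0)}\le1+x\,\frac{\partial\mathcal R}{\mathcal R}(\tau,p_0)+Cx^2 .$$
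Letting $\tau\to\infty$ and then $x\to0$ shows that $\partial\mathcal R=o(\mathcal R)$ at $p_0$. By (13),
$$uf'(u)+p_0^2\big(f(u)+\bar f(u)\big)=o(\bar f(u))\qquad(u\to\infty).$$
The ratio $g=f/\bar f=uJ'/J$ lies in $(0,1]$. It satisfies
$$ug'=g-g^2+\frac{uf'}{\bar f}=P(g)+o(1),\qquad P(x)=x-x^2-p_0^2(1+x).$$

If $P(x)\ne0$, then for large $u$ the function $g$ can cross the level $x$ in only one direction. As $P$ has at most two zeros, $\liminf g=\limsup g$. The limit $g_\infty$ is a zero of $P$, since otherwise $g$ would be unbounded. Both $P(0)$ and $P(1)$ are negative, so $g_\infty\in(0,1)$.

From $uJ'/J\to g_\infty$, the function $J$ is regularly varying with index $g_\infty$. Hence $f=gJ/u$ is regularly varying with index $g_\infty-1$. By (F4), the spectrum is a power law with $\kappa=1/g_\infty>1$. The equation $P(1/\kappa)=0$ gives
$$p_0^2=\frac{\kappa-1}{\kappa(\kappa+1)}.$$

*3 implies 1.* By (F4), locally uniformly in $p>0$,
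$$\frac{2\mathcal R(\tau,p)}{f(\tau)}\to p^{-\beta}+\frac{p^{2-\beta}}{1-\beta}.$$
For $p\le p_1$ we have $2\mathcal R\ge f(\tau p_1)\sim p_1^{-\beta}f(\tau)$. For $p\ge p_2$ we have $2\mathcal R\ge p_2J(\tau p_2)/\tau\sim p_2^{2-\beta}f(\tau)/(1-\beta)$. Taking $p_1$ small and $p_2$ large confines $p(\tau)$ to a compact subset of $(0,\infty)$ for large $\tau$. So $p(\tau)$ converges to the unique minimizer of the limit, whose square is
$$\frac{\beta(1-\beta)}{2-\beta}=\frac{\kappa-1}{\kappa(\kappa+1)}.\qquad∎$$
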